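# AdaDelta: Sharp Worst-Case Exponents for Approaching the Maximum-Margin Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, the continuous AdaDelta flow converges in direction to the maximum-margin classifier for every stability constant $\varepsilon>0$. We determine how long this can take as $\varepsilon\to0$. The setting is full-batch linear classification with exponential loss, zero initialisation, bounded data and margin bounded below. The worst-case dataset may depend on $\varepsilon$.

For the flow, the worst-case time to reach half of the maximum margin is $\exp(\Theta(\varepsilon^{-1/6}))$, and five points in $\mathbb R^4$ attain it. For the discrete algorithm, with any fixed learning rate and decay $\rho\in(0,1)$, the sharp exponent is $\rho/(3(1+\rho))$ in place of $1/6$. It gives an upper bound up to logarithmic factors inside the exponential, and every smaller exponent gives a lower bound on datasets in $\mathbb R^4$ whose size does not depend on $\varepsilon$. In the same setting, RMSProp with a small constant learning rate needs only $\varepsilon^{-O(1)}$ steps.

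## Contents

1. AdaDelta algorithm
2. Continuous and discrete conditioners
3. Time to reach the maximum margin

## 1 AdaDelta algorithm

AdaDelta [1] rescales each coordinate of the gradient by a ratio of two running averages. We write $\sigma=1-\rho$ and include a learning rate $\eta>0$. All operations below are elementwise.

**Algorithm 1** AdaDelta

> Set $D_{-1}=G_{-1}=0$. For $t=0,1,2,\dots$:
>
> 1. $g_t=\nabla\mathcal L(\theta_t)$ and $G_t=\rho G_{t-1}+\sigma g_t^2$
> 2. $h_t=\sqrt{(\varepsilon+D_{t-1})/(\varepsilon+G_t)}$
> 3. $D_t=\rho D_{t-1}+\sigma h_t^2g_t^2$
> 4. $\theta_{t+1}=\theta_t-\eta h_tg_t$

Semler [2] proved that a continuous version of this algorithm converges in direction to the maximum-margin linear classifier, using the framework of Wang et al. [3]. Englert, Lazić and Semler [4] extended this to homogeneous networks, and showed that the loss and the parameter norm have the same asymptotic rates as under gradient flow. These results concern flows as $t\to\infty$ at fixed $\varepsilon$. Gradient descent has the same limiting direction [5], with margin error $O(1/\log t)$ [6], so one might hope for a comparable finite-time guarantee for AdaDelta. We show that any such guarantee that is uniform over the data must lose a power of $\varepsilon$, and we identify the power.

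The closest quantitative work that we know of is by Fan and Szepesvári [7]. They study Adam with logistic loss on a fixed dataset whose max-norm and Euclidean optimal directions differ. With learning rates $t^{-a}$, $1/3<a<1$, a near-optimal Euclidean margin takes time polynomial in $1/\varepsilon$. At $a=1$ it takes time $\exp(\varepsilon^{-\Theta(1)})$, because the learning rates sum to only $\log t$. In both cases the adaptive phase leaves a parameter vector of norm $\Theta(\log(1/\varepsilon))$.

Our delay occurs at a constant learning rate and has a different cause. A small feature that is uncorrelated with the label has zero gradient at initialisation. AdaDelta gives it a large conditioner and remembers this after its gradient has grown, so the feature acquires a weight *polynomial* in $1/\varepsilon$. The other weights, which eventually grow only logarithmically, must then catch up. The general idea that adaptive methods overweight minor features goes back at least to Wilson et al. [8].

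## 2 Continuous and discrete conditioners

**Definition 1** (AdaDelta flow [2]). *The flow is the solution of*

$$\dot\theta=-hg,\qquad \dot G=\sigma(g^2-G),\qquad \dot D=\sigma(h^2g^2-D),$$

*where $g=\nabla\mathcal L(\theta)$, $h=\sqrt{(\varepsilon+D)/(\varepsilon+G)}$, $D(0)=0$ and $G(0)=\sigma g(0)^2$.*

For the rest of this section we consider one coordinate, and put $U=\varepsilon+D$ and $V=\varepsilon+G$. Differentiation gives $(h^2)'=\sigma\varepsilon(1-h^2)/V$, the identity behind Lemma 4 of [2]. Hence

$$1-h(t)^2=(1-h(0)^2)\exp\Big(-\sigma\varepsilon\int_0^t V^{-1}\Big),\qquad h(0)^2=\frac{\varepsilon}{\varepsilon+\sigma g(0)^2}.\tag{1}$$

In particular, $h$ is nondecreasing and at most 1.

The discrete conditioner need have neither property. The quantity that retains its history is instead

$$Q_t=U_t/V_t^{\rho}.$$

Put $r_t=V_{t-1}/V_t\in(0,1/\rho]$ and $\chi_t=r_t^\rho(1+\rho-\rho r_t)$. The next three lemmas hold for any real sequence $g_t$. Their constants depend only on $\rho$ and, in Lemma 4, on $K$.

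**Lemma 2** (Discrete conditioner identity). *We have*

$$Q_t=\chi_tQ_{t-1}+\sigma\varepsilon V_t^{-\rho}(1-h_t^2),\qquad e^{-C\log^2r_t}\le\chi_t\le1.\tag{2}$$

*Moreover:*

- *(a) $\rho h_t^2V_t^\sigma\le Q_t\le2h_t^2V_t^\sigma$, and $|h_tg_t|\le C\sqrt{Q_t}\,|g_t|^\rho$.*
- *(b) $Q_t\le\max\{Q_{t-1},2V_t^\sigma\}$, and $Q_t\le2^\rho(\varepsilon(t+2))^\sigma$.*
- *(c) $Q_t\le\max\{4V_t^\sigma,\ Q_{t-1}/(1+\sigma\varepsilon/(4V_t))\}$.*
- *(d) $\log(Q_{t-1}/Q_t)\le C(\log^2r_t+\varepsilon/V_t)$.*

*Proof.* Substitute $\sigma g_t^2=V_t-\rho V_{t-1}-\sigma\varepsilon$ into $U_t=\rho U_{t-1}+\sigma\varepsilon+\sigma h_t^2g_t^2$ and divide by $V_t^\rho$. This gives the identity. On $(0,1/\rho]$, the function $r^\rho(1+\rho-\rho r)$ is smooth, is at least $\rho r^\rho$, and has its maximum 1 at $r=1$. This gives the bounds on $\chi_t$.

(a) Use $\rho U_{t-1}\le U_t\le2U_{t-1}$, $U_{t-1}=h_t^2V_t$ and $V_t\ge\sigma g_t^2$.

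(b) If $Q_t>Q_{t-1}$ then $h_t<1$, so $Q_t\le2V_t^\sigma$. In that case

$$Q_t^{1/\sigma}-Q_{t-1}^{1/\sigma}\le\sigma^{-1}Q_t^{\rho/\sigma}\cdot\sigma\varepsilon V_t^{-\rho}\le2^{\rho/\sigma}\varepsilon.$$

Sum this, starting from $Q_{-1}^{1/\sigma}=\varepsilon$.

(c) If $h_t^2\le2$, use (a). Otherwise $1-h_t^2\le-h_t^2/2$, and by (a) the last term of the identity is at most $-\sigma\varepsilon Q_t/(4V_t)$.

(d) By (a), the same term is always at least $-\sigma\varepsilon Q_t/(\rho V_t)$. □

We also need to know how closely $\sqrt{G_t}$ follows $|g_t|$. Estimates of this kind are used for Adam in [9]. Put

$$d_t=g_{t+1}-g_t,\qquad e_t=\big|\sqrt{G_t}-|g_t|\big|.$$

**Lemma 3** (The average follows the gradient). *We have $e_{t+1}\le\sqrt\rho\,(e_t+|d_t|)$ and $|r_t-1|\le Ce_t/\sqrt{V_t}$. For $j\in\{1,2\}$,*

$$\sum_{t=t_0}^{t_1}e_t^j\le C\Big(e_{t_0}^j+\sum_{t=t_0}^{t_1-1}|d_t|^j\Big).$$

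*Proof.* For the first bound, apply the triangle inequality to the vectors $(\sqrt{\rho G_t},\sqrt\sigma|g_{t+1}|)$ and $(\sqrt\rho|g_{t+1}|,\sqrt\sigma|g_{t+1}|)$. The second follows from $V_{t-1}-V_t=(\sigma/\rho)(G_t-g_t^2)$. The third follows from the first, since convolution with a geometric sequence is bounded on $\ell^1$ and $\ell^2$. □

**Lemma 4** (Growth under a steady gradient). *Suppose that $W/K\le V_t\le KW$ on $[t_0,t_1]$. Then $U_t\le C(U_{t_0}+\varepsilon(t-t_0))$ on this interval. If also $\sum_{t=t_0}^{t_1}e_t^2\le KW$, then on this interval*

$$h_t^2\ge c\min\{1,\varepsilon(t-t_0+1)/W\}.$$

*Proof.* The upper bound follows from $Q_t\le Q_{t-1}+C\varepsilon W^{-\rho}$.

For the lower bound, $r_j\ge K^{-2}$ and Lemma 3 give $\sum_{t_0<j\le t_1}\log^2r_j\le C$. So every product of these $\chi_j$ is at least $c$.

Suppose $h_j^2\ge1/2$ for some $j\in(t_0,t]$, and take the last such $j$. Then $Q_j\ge cW^\sigma$, and (2) gives $Q_t\ge cW^\sigma$. If there is no such $j$, then $Q_{t_0}\ge c\varepsilon W^{-\rho}$ and each step of (2) adds at least $c\varepsilon W^{-\rho}$. In either case Lemma 2(a) finishes the proof. □

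## 3 Time to reach the maximum margin

As in [2], labels are absorbed into the data points. Define

$$\operatorname{mar}(\theta)=\min_n\frac{\theta\cdot x_n}{\|\theta\|},\qquad\gamma=\max_{\theta\ne0}\operatorname{mar}(\theta),$$

where the norm is Euclidean.

**Assumption 5.**

1. *The points $x_1,\dots,x_N\in\mathbb R^p$ satisfy $\|x_n\|\le1$ and $\gamma\ge\gamma_0>0$.*
2. *The loss is $\mathcal L(\theta)=\sum_ne^{-\theta\cdot x_n}$, and training starts at $\theta=0$.*
3. *The values $\rho\in(0,1)$, $\eta>0$, $N$, $p$ and $\gamma_0$ are fixed, and $\varepsilon$ is sufficiently small in terms of them.*

Positive constants $c,C$ may depend on these fixed values, but not on $t$, $\varepsilon$ or the particular points. In Theorem 6(i) they, and the threshold for $\varepsilon$, may also depend on $\beta$. We use $\asymp$ for equality up to such constants, and $o(1)$ refers to $\varepsilon\to0$. Put

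$$\alpha=\frac{\rho}{3(1+\rho)},\qquad s=\varepsilon^{1/3},\qquad\Lambda=\log(1/\varepsilon).$$

**Theorem 6** (Sharp exponent for the algorithm). *Consider Algorithm 1 under Assumption 5.*

*(i) For every $\beta\in(0,\alpha)$ there is an $N$ with the following property. For all sufficiently small $\varepsilon$, there is a dataset of $N$ points in $\mathbb R^4$ with $\gamma\ge1/6$ on which*

$$\operatorname{mar}(\theta_t)\le C\varepsilon^{\beta}\log(t+1)\qquad\text{for all }t\ge1.$$

*(ii) On every dataset,*

$$\operatorname{mar}(\theta_t)\ge\frac{\gamma\log t}{\log t+C\varepsilon^{-\alpha}\Lambda^3}\qquad\text{for all }t\ge\Lambda^2/s.$$

**Theorem 7** (Sharp bound for the flow). *For the flow, part (i) holds with $N=5$ and $\beta=1/6$, for all $t>0$. Part (ii) holds with $\varepsilon^{-1/6}$ in place of $\varepsilon^{-\alpha}\Lambda^3$.*

For example, $\rho=0.9$ gives $\alpha=3/19$. Also $\alpha\to1/6$ as $\rho\to1$. The theorems are asymptotic, and we do not estimate the constants at any particular default value of $\varepsilon$.

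The proof proceeds as follows:

- Construct a dataset with one small feature whose gradient starts at zero.
- Prove both bounds for the flow, using (1).
- Bound the distance travelled by the algorithm on any dataset.
- Show that the small feature's weight nearly attains this bound.

Throughout, $L$ is the current loss and $P=\sum_ih_ig_i^2$. We use the elementary bounds

$$\gamma L\le\|g\|\le L,\qquad0\preceq\nabla^2\mathcal L\preceq LI,\qquad\log\frac1L\le\min_n\theta\cdot x_n\le\log\frac NL.\tag{3}$$

### 3.1 The dataset

Given an integer $k\ge1$ and $a\in(0,1/2)$, take the following $N=2^k+3$ points:

- $\binom kj$ copies of $\big(\frac{k+j}{3k},(-1)^ja,0,0\big)$, for each $j=0,\dots,k$;
- two copies of $(0,0,\frac12,\frac12)$ and one copy of $(0,0,0,-\frac12)$.

The vector $(3,0,4,-2)$ has inner product at least 1 with each point, so $\gamma\ge1/6$.

Write $z$ for the first parameter and $w$ for $a$ times the second. Let $\Sigma_0$ and $\Sigma_1$ be the sums of $\binom kje^{-(k+j)z/(3k)}$ over even and odd $j$. Then $\Sigma_0\pm\Sigma_1=e^{-z/3}(1\pm e^{-z/(3k)})^k$. The loss of the first group is therefore

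$$\Sigma_0e^{-w}+\Sigma_1e^w=\Phi(z)\cosh(\psi(z)-w),$$

where $\Phi=2\sqrt{\Sigma_0\Sigma_1}$ and $\psi(z)=\operatorname{artanh}\big(\tanh^k(z/(6k))\big)$. In particular,

$$-g_1\ge\Phi(z)/3,\qquad-g_2=a\Phi(z)\sinh(\psi(z)-w).\tag{4}$$

So $z$ always increases, and $w$ moves in the direction of $\psi(z)$. The function $\psi$ increases on $[0,\infty)$ from $\psi(0)=0$. On $[0,1]$, its derivative is $z^{k-1}$ times a smooth positive function.

The second group keeps the margin nonpositive while $w$ grows. While parameters 1, 3 and 4 lie in $[0,1/4]$, we have

$$c\le-g_1,\,-g_3,\,-g_4\le C\qquad\text{and}\qquad\min_n\theta\cdot x_n\le0,\tag{5}$$

provided $L\le N$. Indeed $-g_3\ge e^{-1/4}$ and $-g_4\ge e^{-1/4}-e^{1/8}/2>1/5$, and the last point gives the second statement.

### 3.2 The flow

*Proof of Theorem 7.* Since $\dot L=-P$ and $h\le1$, the flow exists for all time, and $J=1/L$ satisfies $0\le\dot J\le1$.

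(i) Take $k=1$ and $a=\varepsilon^{1/6}$, so that $\psi(z)=z/6$. Since $g_2(0)=0$, equation (1) gives $h_2\equiv1$.

While (5) applies, (1) gives $h_i^2\asymp\varepsilon(1+t)$ for $i=1,3,4$. So for a small constant $c_0$, (5) applies up to $T=c_0/s$, and $\psi(z(T/2))\ge2c_1$ for a constant $c_1>0$.

By (4), $\dot w=s\,\Phi(z)\sinh(z/6-w)$. Hence $0\le w\le z/6$ at all times, and $w$ is nondecreasing. Either $w(T)\ge c_1$, or $\dot w\ge cs$ throughout $[T/2,T]$. In both cases $w(t)\ge c$ for all $t\ge T$, so $\|\theta(t)\|\ge c\varepsilon^{-1/6}$. Since $N/L\le1+Nt$, (3) gives the claim for $t\ge T$. For $t\le T$ it follows from (5).

(ii) From $\dot J\le1$ we get $L(t-u)\le(1+Nu)L(t)$, and hence $V\le\varepsilon+CL^2$.

Consider a stage in which the loss falls from $\ell\ge s$ to $\ell/2$. After time $1/s$ in this stage, (1) gives $h_i\ge cs/\ell$ for every $i$, so $P\ge cs\ell$. The stage therefore lasts at most $C/s$. Since $\|\dot\theta\|^2\le P$, Cauchy–Schwarz bounds the distance travelled in it by $C\sqrt{\ell/s}$. Summing over stages, the loss reaches $s$ within time $C\Lambda/s$ and distance $Cs^{-1/2}$.

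Now suppose $J\ge1/s$. Then $V\le Cs^2$ has held for at least the last $J/2$ units of time, so $h_i^2\ge1-e^{-csJ}$. This gives $\dot J\ge c$, so $L\le C/t\le t^{-1/2}$ for $t\ge\Lambda^2/s$. It also gives

$$\|\dot\theta\|\le\sqrt P\le\frac{P}{\gamma L\sqrt{\min_ih_i}}\le\frac1\gamma\Big(1+\frac C{sJ}\Big)\frac{\dot J}J.$$

Integrating, $\|\theta\|\le C\varepsilon^{-1/6}+\gamma^{-1}\log(1/L)$. Now apply (3). □

### 3.3 The guarantee for the algorithm

Write $v_t=\theta_{t+1}-\theta_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$L_{t+1}\le L_t-\eta P_t+L_t\|v_t\|^2\qquad\text{when }\|v_t\|\le1.\tag{6}$$

Put $S=s\Lambda$, $T_*=\lceil\Lambda^2/s\rceil$ and $B=\lceil1/S\rceil$. Call a time $t$ *controlled* if $Q_j\le2S^{2\sigma}$ in every coordinate for all $j\le t$. By Lemma 2(b), $T_*$ is controlled. We will show that every time is.

**Lemma 8** (The loss decreases). *If $t$ is controlled, then $\|v_t\|=o(1)$ uniformly in $t$, and $G_j\le2L_j^2$ for all $j\le t+1$. Moreover,*

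$$L_{t+1}\le L_t-\tfrac\eta2P_t,\qquad\|v_t\|^2\le C(P_t+S^2).$$

*Proof.* By induction, $L_j\le N$ for $j\le t$. Lemma 2(a) gives $\|v_j\|\le CS^\sigma=o(1)$. Consecutive losses thus differ by a factor $1+o(1)$, and summing a geometric series gives $G_j\le2L_j^2$. Some coordinate has $|g_i|\ge\gamma L_t/\sqrt p$, and $h_i^2\ge\varepsilon/(\varepsilon+2L_t^2)$. Hence

$$P_t\ge cL_t\min\{L_t,\sqrt\varepsilon\}.$$

Fix $\lambda>0$. A coordinate with $\eta^2h_i\le\lambda$ has $v_i^2\le\lambda h_ig_i^2$. In any other coordinate, Lemma 2(a) gives $V\le C_\lambda S^2$ and then $|v_i|\le C_\lambda S$. So $\|v_t\|^2\le\lambda P_t+C_\lambda S^2$.

If $L_t\ge\sqrt\varepsilon$, this gives $L_t\|v_t\|^2\le(N\lambda+o(1))P_t$, because $S^2=o(\sqrt\varepsilon)$. If $L_t<\sqrt\varepsilon$, use $h_i\le C(S/\sqrt\varepsilon)^\sigma\le CS/\sqrt\varepsilon$ to get $L_t\|v_t\|^2\le CSP_t$. Take $\lambda=\eta/(4N)$ and apply (6). □

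Oscillation of the gradient could destroy the growth of the conditioner, through the factors $\chi_t$. The next lemma uses convexity to limit this. It is in the spirit of the smoothing estimates for convex gradient flows [10].

**Lemma 9** (The gradient settles). *If $t_1+2B$ is controlled and $\ell=L_{t_1}$, then*

$$\sum_{t=t_1+B}^{t_1+2B-1}\big(\|d_t\|^2+\|e_t\|^2\big)\le CS\ell^2.$$

*Proof.* Let $t_1\le t<t_1+2B$. By convexity, the loss is at most $\ell$ on the segment from $\theta_t$ to $\theta_{t+1}$. So $d_t=Hv_t$ for an averaged Hessian with $0\preceq H\preceq\ell I$. Therefore

$$\|d_t\|\le\ell\|v_t\|,\qquad(h_tg_t)\cdot d_t\le-\|d_t\|^2/(\eta\ell).\tag{7}$$

*Approximating the update.* In one coordinate, write $\langle g\rangle^\rho=\operatorname{sign}(g)|g|^\rho$ and $\kappa=|\sqrt{V_t}-|g_t||$. Then $\kappa\le e_t+\sqrt\varepsilon$ and $\kappa\le C\sqrt{V_t}$. Hölder continuity of $x^\rho$ gives

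$$\big|\sqrt{Q_t}|g_t|^\rho-\sqrt{U_t}\big|\le CS^\sigma\kappa^\rho.$$

By its recursion, $\sqrt{U_t}$ is within $\sqrt\varepsilon$ of a number between $h_t|g_t|$ and $\sqrt{U_{t-1}}=h_t\sqrt{V_t}$. These two differ by $h_t\kappa$, which is at most $CS^\sigma\kappa^\rho$ by Lemma 2(a). Hence

$$\big|\sqrt{Q_t}\langle g_t\rangle^\rho-h_tg_t\big|\le C(S+S^\sigma e_t^\rho).\tag{8}$$

*A potential.* Define

$$F(Q,g)=\int_0^{|g|}\sqrt{Qx^{2\rho}+S^2}\,dx.$$

This is convex in $g$, and its subgradients are within $S$ of $\sqrt Q\langle g\rangle^\rho$. Take a subgradient at $g_{t+1}$, and use (8) together with $|\langle g_{t+1}\rangle^\rho-\langle g_t\rangle^\rho|\le2|d_t|^\rho$. We obtain

$$F(Q_t,g_{t+1})-F(Q_t,g_t)\le h_tg_td_t+C\big(S+S^\sigma e_t^\rho+S^\sigma|d_t|^\rho\big)|d_t|.$$

Also $0\le\partial_QF\le|g|^{1+2\rho}/(2S)$. So (2) gives

$$F(Q_{t+1},g_{t+1})-F(Q_t,g_{t+1})\le C\varepsilon\ell/S\le CS^2\ell.$$

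Let $F_t$ be the sum of $F(Q_t,g_t)$ over the coordinates. Apply (7), the bound $\ell\le N$, and Young's inequality in the forms $S^\sigma x^\rho\le\lambda x+C_\lambda S$ and $Sx\le\lambda x^2/\ell+C_\lambda S^2\ell$. For any fixed $\lambda>0$,

$$F_{t+1}-F_t\le-\frac{\|d_t\|^2}{\eta\ell}+\frac\lambda\ell\big(\|d_t\|^2+\|e_t\|^2\big)+C_\lambda S^2\ell.$$

Sum this from any $t_0\in[t_1,t_1+B)$, use Lemma 3, and take $\lambda$ small. This gives

$$\sum_{t=t_0}^{t_1+2B-1}\big(\|d_t\|^2+\|e_t\|^2\big)\le C\big(\ell F_{t_0}+\|e_{t_0}\|^2+S\ell^2\big).\tag{9}$$

*Choosing $t_0$.* In one coordinate, $F\le S|g|+\sqrt Q|g|^{1+\rho}$. If $V\le9g^2$, the last term is at most $Chg^2$ by Lemma 2(a). Otherwise $2|g|\le e+\sqrt\varepsilon$, and the term is at most $C(S+|g|)|g|\le C(S|g|+e^2)$. Thus

$$F_t\le C(P_t+S\ell+\|e_t\|^2).$$

Over $[t_1,t_1+B)$, Lemma 8 gives $\sum P_t\le C\ell$ and $\sum\|v_t\|^2\le C$. Since $\|e_{t_1}\|\le C\ell$, (7) and Lemma 3 then give $\sum\|e_t\|^2\le C\ell^2$. So some $t_0$ in this interval has $\ell P_{t_0}+\|e_{t_0}\|^2\le CS\ell^2$. Use it in (9). □

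**Lemma 10** (Decay of the loss and the steps). *Every time is controlled. Moreover, $L_t\le C/t$ for $t\ge T_*$, and $\|v_t\|\le C/t$ for $t\ge2T_*$.*

*Proof.* In the setting of Lemma 9, we claim that

$$L_{t_1+2B}\le\ell-cB\ell\min\{\ell,\sqrt{\varepsilon B}\}.\tag{10}$$

Put $t_2=t_1+B$. Since $B\sqrt{\varepsilon B}=o(1)$, we may assume $L_{t_2}\ge\ell/2$. Choose a coordinate with $|g_{t_2}|\ge\gamma\ell/(2\sqrt p)$. By Lemma 9 and Cauchy–Schwarz, its gradient stays at least $\gamma\ell/(4\sqrt p)$ in magnitude for the next $\lfloor c'B\rfloor$ steps, for a small constant $c'$.

Apply Lemma 4 there with $W=\varepsilon+\ell^2$. On the second half of those steps, $h_t^2\ge c\min\{1,\varepsilon B/W\}$, so $P_t\ge c\ell\min\{\ell,\sqrt{\varepsilon B}\}$. Lemma 8 now gives (10).

By (10), the loss reaches $\sqrt{\varepsilon B}$ within $C\Lambda/\sqrt{\varepsilon B}\le C\Lambda^{3/2}/s\le T_*/2$ steps. After that, $1/L$ grows by at least $cB$ in each controlled block of $2B$ steps. So $L_t\le C/t$ at every controlled $t\ge T_*$. At such a time $V_{t+1}\le\varepsilon+C/T_*^2\le S^2$, and Lemma 2(b) shows that $t+1$ is controlled too.

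Finally let $t\ge2T_*$. On $[t/2,t]$ we have $V\le W:=\varepsilon+C/t^2$. Iterating Lemma 2(c),

$$Q_t\le\max\{4W^\sigma,e^{-c\varepsilon t/W}\}=4W^\sigma,$$

because $\varepsilon t/W\ge c\Lambda^6$. Hence $h_t^2\le CW/V_t$, and $h_t^2g_t^2\le C(g_t^2+t^{-2})\le C/t^2$. □

We convert this into a margin bound by the standard comparison of path length with log-loss [11].

**Lemma 11** (From path length to margin). *Consider updates $v_t=-\eta h_tg_t$ with any positive conditioners. Suppose $L_{t_0}\le1$, and that for $t\ge t_0$ we have $\|v_t\|\le1$ and $\max_ih_{t,i}\le(1+\omega_t)\min_ih_{t,i}$. Put*

$$R=\sum_{t<t_0}\|v_t\|+\gamma^{-1}\sum_{t\ge t_0}(\omega_t+\|v_t\|)\|v_t\|.$$

*Then $\operatorname{mar}(\theta_t)\ge\gamma\log t/(\log t+2R)$ whenever $t\ge2$ and $L_t\le t^{-1/2}$.*

*Proof.* For $t\ge t_0$ we have $\eta P_t\ge\gamma L_t\|v_t\|/(1+\omega_t)$. By (6),

$$\gamma\|v_t\|\le\log(L_t/L_{t+1})+(\omega_t+\|v_t\|)\|v_t\|.$$

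Summing gives $\|\theta_t\|\le R+\gamma^{-1}\log(1/L_t)$ whenever $L_t\le1$. Now apply (3). □

*Proof of Theorem 6(ii).* In each coordinate, Lemma 2(a) gives $|v_t|^{1+1/\rho}\le CS^{\sigma/\rho}|v_t||g_t|$, and Lemma 8 gives $\sum_t|v_t||g_t|\le2N$. By Hölder's inequality,

$$\sum_{t<2T_*}\|v_t\|\le C(T_*S^\sigma)^{1/(1+\rho)}\le C\varepsilon^{-\alpha}\Lambda^3.$$

By Lemma 10, the steps from $2T_*$ to $t_0=\lceil1/\varepsilon\rceil$ add at most $C\Lambda$. For $t\ge t_0$, both $G_t$ and $D_{t-1}$ are at most $C/t^2$, so we may take $\omega_t=C/t$. Lemma 11 applies with $R\le C\varepsilon^{-\alpha}\Lambda^3$. □

### 3.4 The lower bound for the algorithm

In the flow, a zero initial gradient was enough to keep $h_2$ large. In the algorithm we need $Q$ to build up to nearly $s^{2\sigma}$, and to survive the later growth of the gradient. A large $k$ keeps the gradient small for long enough.

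*Proof of Theorem 6(i).* Fix $\delta\in(0,\alpha/3)$ with $\alpha-2\delta\ge\beta$. Choose $k$ so that $m=3k/2-1$ satisfies $(\alpha+\rho\delta)/m\le\rho\delta$. Use the dataset of Section 3.1 with $a=\varepsilon^\alpha$, and note that $a^{1+\rho}=s^\rho$. By Lemmas 8 and 10, the loss never exceeds $N$ and all steps are $o(1)$.

*Step 1: coordinates 1, 3 and 4.* While (5) applies, these coordinates have $V_t\asymp1$. By Lemma 4 their steps are at most $C\sqrt{\varepsilon(t+1)}$. So for a small constant $c_0$ and $T=\lfloor c_0/s\rfloor$, (5) applies up to time $T+1$. This proves the claim for $t\le T$.

Lemma 8 gives $\sum_{t\le T}\|v_t\|^2\le C$, so $\sum_{t\le T}\|e_t\|^2\le C$ by (7) and Lemma 3. Lemma 4 therefore gives $z_{t+1}-z_t\asymp\sqrt{\varepsilon(t+1)}$. For $1\le t\le T$ we conclude that

$$z_t\asymp(st)^{3/2},\qquad f_t:=\psi(z_{t+1})-\psi(z_t)\asymp s(st)^m.$$

From now on $h,Q,U,V,e,r,\chi$ refer to coordinate 2 unless stated otherwise. Put

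$$\zeta_t=\psi(z_t)-w_t,\qquad y_t=-g_{t,2},\qquad u_t=w_{t+1}-w_t=\eta ah_ty_t.$$

Then $\zeta_{t+1}=\zeta_t+f_t-u_t$. For $t\le T$, the bound on the loss gives $|\zeta_t|\le C$. So by (4), $y_t$ has the sign of $\zeta_t$ and $|y_t|\asymp a|\zeta_t|$. Lemma 2(a,b) gives

$$|u_t|\le C(as)^\sigma(a^2|\zeta_t|)^\rho.\tag{11}$$

Define

$$\tau=\big\lceil s^{-1}(a\varepsilon^{\rho\delta})^{1/m}\big\rceil,\qquad\mu=a^2\varepsilon^{-\delta}.$$

Then $f_\tau\asymp as\varepsilon^{\rho\delta}$, $s\tau\ge\varepsilon^{\rho\delta}$ and $\tau=o(T)$. Since $3\delta<\alpha<1/6$, we also have $s\le\mu=o(1)$, and both $1/\mu$ and $\varepsilon^{-\rho\delta}$ are $o(\tau)$.

*Step 2: the gradient becomes positive and varies slowly.* By (11), $|u_t|\le C(as+a^2|\zeta_t|)$. If $\zeta_t>0$, this gives $\zeta_{t+1}\ge-Cas$. If $\zeta_t\le0$, then $\zeta_{t+1}\ge\zeta_t$. Also, $w$ decreases only when $w_t>\psi(z_t)\ge0$. Hence

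$$\zeta_t\ge-Cas,\qquad w_t\ge-Cas\qquad(t\le T).\tag{12}$$

For $t\ge\tau$, Young's inequality in (11) gives

$$|u_t|\le f_t/2+Ca^2\varepsilon^{-\sigma\delta}|\zeta_t|\le f_t/2+\mu|\zeta_t|.$$

While $\zeta_t\le0$, it rises by at least $f_t$ per step. It is therefore positive by time $\tau+C\varepsilon^{-\rho\delta}$, and afterwards $\zeta_{t+1}\ge(1-\mu)\zeta_t+f_t/2$. Iterating this over $\lceil1/\mu\rceil$ steps gives $\zeta_t\ge cf_t/\mu$ on $[2\tau,T]$. On that interval, with $\xi_t=\zeta_{t+1}/\zeta_t-1$,

$$y_t\ge s\varepsilon^{2\delta},\qquad f_t/\zeta_t,\ \ u_t/\zeta_t,\ \ |\xi_t|\ \le\ C\mu.\tag{13}$$

By (4), $|y_{t+1}/y_t-1|\le C(|\xi_t|+s)$. So by Lemma 3, $E_t=e_t/y_t$ satisfies

$$E_{t+1}\le\rho^{1/3}E_t+C(|\xi_t|+s).\tag{14}$$

Since $E_{2\tau}\le1/\varepsilon$, we get $E_t\le C\mu$ on $[3\tau,T]$. On that interval,

$$|\log r_t|\le CE_t,\qquad V_t=y_t^2\big(1+O(E_t+\varepsilon/y_t^2)\big)=(1+o(1))y_t^2.\tag{15}$$

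*Step 3: the factors $\chi_t$ lose almost nothing.* In this step, sums and total variations (TV) are taken over $[3\tau,T]$. Put $X=\sum\xi_t^2$. By (13) and (14),

$$\sum E_t^2\le CX+o(1),\qquad\sum\varepsilon/y_t^2\le C\varepsilon^{-4\delta}.\tag{16}$$

Let $b_t=\eta a\sqrt{Q_{t-1}}\,(y_t/\zeta_t)^\rho$. Since $h_t=\sqrt{Q_{t-1}}\,r_t^{\rho/2}V_t^{-\sigma/2}$, (15) gives

$$u_t/\zeta_t=b_t\zeta_t^{-\sigma}\big(1+O(E_t+\varepsilon/y_t^2)\big).$$

Multiply $\xi_t=f_t/\zeta_t-u_t/\zeta_t$ by $\xi_t$ and expand, using (13):

$$\xi_t^2=f_t(\zeta_t^{-1}-\zeta_{t+1}^{-1})-\frac{b_t}{\sigma}(\zeta_t^{-\sigma}-\zeta_{t+1}^{-\sigma})+O\big(\mu(\xi_t^2+E_t^2+\varepsilon/y_t^2)\big).$$

Consecutive values of $f_t$ are comparable, as are consecutive values of $b_t$. Both $f_t/\zeta_t$ and $b_t\zeta_t^{-\sigma}$ are at most $C\mu$. Summation by parts and (16) give

$$X\le C\mu\big(\operatorname{TV}(\log f)+\operatorname{TV}(\log b)+X+\varepsilon^{-4\delta}\big).\tag{17}$$

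We bound the two variations. On this interval $z$ and $w$ are increasing and bounded, so every fixed smooth function of $(z,w)$ has variation at most $C$. In every coordinate $|\log Q_t|\le C\Lambda$, so Lemma 2(d) gives

$$\operatorname{TV}(\log Q)\le C\Big(\Lambda+\sum(\log^2r_t+\varepsilon/V_t)\Big).\tag{18}$$

Apply this to coordinate 2, and note that $y/\zeta=a\Phi(z)\sinh(\zeta)/\zeta$. We get $\operatorname{TV}(\log b)\le C(X+\varepsilon^{-4\delta})$.

For $f$, the mean value theorem gives, in terms of coordinate 1,

$$f_t=\psi'(z_t')\,\eta\sqrt{Q_{t-1}}\,V_{t-1}^{\rho/2}V_t^{-1/2}|g_t|,\qquad z_t'\in[z_t,z_{t+1}].$$

The points $z_t'$ are nondecreasing and lie in $[c\sqrt\varepsilon,1]$, so $\log\psi'(z_t')$ has variation at most $C\Lambda$. The gradient is a smooth function of $(z,w)$ with $|g_t|\asymp1$, so $\sum|d_t|\le C$. By Lemma 3, $\sum|\log r_t|\le C$. With (18), this gives $\operatorname{TV}(\log f)\le C\Lambda$.

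Now (17) reads $X\le C\mu(X+\varepsilon^{-4\delta})$. Since $\mu\varepsilon^{-4\delta}=\varepsilon^{2\alpha-5\delta}=o(1)$, we have $X=o(1)$. Returning to coordinate 2, (2), (15) and (16) give

$$\prod_{t=3\tau}^T\chi_t=1-o(1).\tag{19}$$

*Step 4: $Q$ becomes large and stays large.* Suppose that $h_t^2<1/2$ for all $t\in(3\tau,4\tau]$. Using $V_t^{-\rho}=Q_t/U_t$ in (2),

$$\log(Q_t/Q_{t-1})\ge\log\chi_t+\frac{\sigma\varepsilon}{2U_t},\qquad\text{where }U_t\le2h_t^2V_t\le3(h_ty_t)^2.$$

By (12) and the bound $w_{4\tau+1}\le\psi(z_{4\tau+1})\le C\tau f_\tau$,

$$\sum_{3\tau<t\le4\tau}h_ty_t=\frac{w_{4\tau+1}-w_{3\tau+1}}{\eta a}\le C\tau s\varepsilon^{\rho\delta}.$$

The summands are positive, so Jensen's inequality gives

$$\sum_{3\tau<t\le4\tau}\frac\varepsilon{U_t}\ge c\,s\tau\,\varepsilon^{-2\rho\delta}\ge c\varepsilon^{-\rho\delta}.$$

Together with (19), this contradicts $|\log Q_t|\le C\Lambda$.

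So for every $t\in[4\tau,T]$ there is a last $j\in(3\tau,t]$ with $h_j^2\ge1/2$. By Lemma 2(a) and (13), $Q_j\ge c(s\varepsilon^{2\delta})^{2\sigma}$. For $j<i\le t$, (2) gives $Q_i\ge\chi_iQ_{i-1}$. By (19), $Q_t\ge c(s\varepsilon^{2\delta})^{2\sigma}$ as well. Lemma 2(a) and (15) now give

$$h_ty_t\ge cs^\sigma\varepsilon^{2\delta}y_t^\rho\qquad(4\tau\le t\le T).\tag{20}$$

*Step 5: the weight becomes large and stays large.* By Step 1, there is a constant $c_1>0$ with $\psi(z_t)\ge2c_1$ for all $t\ge T/2$. If $w_T<c_1$, then $\zeta_t\ge c_1$ and $y_t\ge ca$ throughout $[T/2,T]$. In that case (12) and (20) give

$$w_T\ge-Cas+cT\,a^{1+\rho}s^\sigma\varepsilon^{2\delta}\ge c\varepsilon^{2\delta}.$$

So $w_T\ge c\varepsilon^{2\delta}$ in either case.

After time $T$, $w$ can decrease only from a value above $2c_1$, and then only by $o(1)$. Hence for all $t\ge T$,

$$\|\theta_t\|\ge w_t/a\ge c\varepsilon^{2\delta-\alpha}\ge c\varepsilon^{-\beta}.$$

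Finally, Lemma 2(a,b) bounds every conditioner by $C\sqrt{t+1}$. Therefore

$$1/L_{t+1}\le e^{\|v_t\|}/L_t\le1/L_t+C\sqrt{t+1}.$$

By (3), $\min_n\theta_t\cdot x_n\le C\log(t+1)$. Dividing by $\|\theta_t\|$ completes the proof. □

### 3.5 Comparison with RMSProp

RMSProp is Algorithm 1 with $h_t=(\varepsilon+G_t)^{-1/2}$. Removing the running average in the numerator reduces the worst-case delay to a polynomial.

**Lemma 12** (Margin bound for RMSProp). *Under Assumption 5, if $\eta$ is sufficiently small in terms of $\rho$, $p$ and $\gamma_0$, then RMSProp satisfies*

$$\operatorname{mar}(\theta_t)\ge\frac{\gamma\log t}{\log t+C\Lambda}\qquad\text{for all }t\ge C\Lambda.$$

*Proof.* Here $\|v_t\|\le\eta\sqrt{p/\sigma}$. For small $\eta$, this gives $G_t\le2L_t^2$ as in Lemma 8. Put $q_t=\min\{1,L_t/\sqrt\varepsilon\}$. Then $\|v_t\|\le C\eta q_t$ and $P_t\ge cL_tq_t$, with constants depending only on $\rho$, $p$ and $\gamma_0$. For small $\eta$, (6) gives $L_{t+1}\le L_t(1-c\eta q_t)$.

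So the loss reaches $\sqrt\varepsilon$ at a time $t_0\le C\Lambda$, and $L_{t_0+j}\le C\sqrt\varepsilon/(j+1)$. Both $\|v_{t_0+j}\|$ and $\omega_{t_0+j}$ can then be bounded by $C/(j+1)$. Lemma 11 applies with $R\le C\Lambda$. □

**Corollary 13** (Worst-case time to reach half of the maximum margin). *Under Assumption 5, consider the supremum over datasets of the first time at which $\operatorname{mar}(\theta)\ge\gamma/2$.*

- *For the AdaDelta flow it is at most $\exp(C\varepsilon^{-1/6})$. It is at least $\exp(c\varepsilon^{-1/6})$ when $p=4$, $N=5$ and $\gamma_0=1/6$.*
- *For the AdaDelta algorithm it is at most $\exp(C\varepsilon^{-\alpha}\Lambda^3)$. For each $\beta\in(0,\alpha)$, it is at least $\exp(c\varepsilon^{-\beta})$ when $p=4$, $\gamma_0=1/6$ and $N=N(\beta,\rho)$.*
- *For RMSProp with a sufficiently small constant learning rate it is at most $\varepsilon^{-C}$.*

*In each case the margin remains at least $\gamma/2$ at all times beyond the upper bound.*

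*Proof.* Solve the inequalities of Theorem 6, Theorem 7 and Lemma 12 for $t$. □

## References

[1] Matthew D. Zeiler. *ADADELTA: An Adaptive Learning Rate Method*. 2012. arXiv: `1212.5701`.

[2] Avi Semler. *AdaDelta: Convergence in Direction to the Maximum-Margin Solution*. Dissertation chapter. 2024.

[3] Bohan Wang, Qi Meng, Wei Chen and Tie-Yan Liu. "The Implicit Bias for Adaptive Optimization Algorithms on Homogeneous Neural Networks". In: *International Conference on Machine Learning*. 2021.

[4] Matthias Englert, Ranko Lazić and Avi Semler. "Implicit Regularization of AdaDelta". In: *Transactions on Machine Learning Research*. 2024.

[5] Daniel Soudry, Elad Hoffer and Nathan Srebro. "The Implicit Bias of Gradient Descent on Separable Data". In: *International Conference on Learning Representations*. 2018.

[6] Mor Shpigel Nacson et al. "Convergence of Gradient Descent on Separable Data". In: *International Conference on Artificial Intelligence and Statistics*. 2019. arXiv: `1803.01905`.

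[7] Chen Fan and Csaba Szepesvári. *On the Two Faces of Adam in Separable Linear Classification*. 2026. arXiv: `2609.33904`.

[8] Ashia C. Wilson et al. "The Marginal Value of Adaptive Gradient Methods in Machine Learning". In: *Advances in Neural Information Processing Systems*. 2017. arXiv: `1705.08292`.

[9] Chenyang Zhang, Difan Zou and Yuan Cao. *The Implicit Bias of Adam on Separable Data*. 2024. arXiv: `2406.10650`.

[10] Haïm Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[11] Suriya Gunasekar, Jason Lee, Daniel Soudry and Nathan Srebro. "Characterizing Implicit Bias in Terms of Optimization Geometry". In: *International Conference on Machine Learning*. 2018.
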